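# A short convergence proof for the approximate proximal-extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Yang and Yuan [J. Math. Anal. Appl. 300 (2004) 362–374] proved that their approximate proximal-extragradient method converges for every solvable variational inequality in $R^n$ with a monotone Lipschitz mapping. This note derives their theorem from a single linear inequality. Dropping one of its terms shows that the iterates are Fejér monotone, and dropping another shows that their cluster points are solutions. No residual function, enlargement or maximal monotonicity is used. The inexactness criterion and the parameter ranges are unchanged, and the mapping need only be continuous and pseudomonotone.

*Keywords:* Variational inequality; Inexact proximal point algorithm; Fejér monotonicity

## 1. Introduction

Given a nonempty closed convex set $C\subset R^n$ and a mapping $F:C\to R^n$, consider the problem of finding $x^*\in C$ with

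$$\mathrm{VI}(C,F)\qquad (u-x^*)^TF(x^*)\ge 0,\quad \forall u\in C. \tag{1.1}$$

The proximal point algorithm [10] passes from $x^k$ to the solution $y$ of

$$y=P_C\big[x^k-\lambda_kF(y)\big], \tag{1.2}$$

where $P_C$ is the Euclidean projection onto $C$ and $\lambda_k\ge\lambda_{\min}>0$.

Solodov and Svaiter [11] showed that (1.2) may be solved with a fixed relative error, provided that an extragradient step follows. He, Yang and Yuan [6] weakened the error criterion and optimized the length of that step. Their main result, [6, Theorem 3.2], says that the iterates converge to a solution when $F$ is monotone and Lipschitz continuous and (1.1) is solvable. The closest other analyses are the unified frameworks of Solodov and Svaiter [12] and of He, Liao and Wang [5].

Convergence proofs for such methods follow a classical plan (see [3]). One shows that the distance to each solution decreases, and then that a cluster point is a solution. In [6] the two tasks have separate arguments, and the second rests on properties of a residual function. In the approach of [12,13] the second rests on the theory of maximal monotone operators. We keep the plan but carry out both tasks with one elementary inequality. Section 3 contains the proof. Section 4 compares it with earlier proofs and credits the ideas it borrows.

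Our standing assumptions are that $F$ is continuous, that the solution set $C^*$ of (1.1) is nonempty, and that

$$(y-x^*)^TF(y)\ge0,\quad\forall y\in C,\ \forall x^*\in C^*. \tag{1.3}$$

A monotone $F$ satisfies (1.3), since then $(y-x^*)^TF(y)\ge(y-x^*)^TF(x^*)\ge0$. A pseudomonotone $F$ satisfies it by definition. In particular, the assumptions of [6] imply ours.

## 2. Preliminaries and motivation

We need one standard property of the projection, its first-order optimality condition:

$$\big(P_C(z)-u\big)^T\big(z-P_C(z)\big)\ge0,\quad\forall z\in R^n,\ \forall u\in C. \tag{2.1}$$

The two vectors in (2.1) have sum $z-u$. Expanding the squared norm of this sum gives

$$\|P_C(z)-u\|\le\|z-u\|,\quad\forall z\in R^n,\ \forall u\in C. \tag{2.2}$$

For an iterate $x^k\in C$ and a trial point $y^k\in C$, write

$$\tilde y^k:=P_C\big[x^k-\lambda_kF(y^k)\big],\qquad d^k:=x^k-\tilde y^k. \tag{2.3}$$

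Following [6,11], the error of $y^k$ as a solution of (1.2) is measured by

$$\Delta(y^k):=2(y^k-\tilde y^k)^T\big\{y^k-x^k+\lambda_kF(y^k)\big\}-\|y^k-\tilde y^k\|^2. \tag{2.4}$$

Both the inexactness criterion and the step size of [6] can be expressed through

$$\varphi_k:=\tfrac12\big\{\|x^k-y^k\|^2+\|d^k\|^2-\Delta(y^k)\big\}. \tag{2.5}$$

In [6], property (2.1) of $\tilde y^k$ is tested only at solutions $u=x^*$. This discards the information needed to identify the limit, which then has to be recovered by other means. We leave $u$ free.

## 3. Main results

In this notation, the method of [6, (3.1)–(3.3), (3.15), (3.19)] reads as follows.

**Algorithm.** Fix $x^0\in C$, $\lambda_{\min}>0$, $\nu<1$ and $0<\gamma_L\le\gamma_U<2$. For $k=0,1,\dots$:

*Step 1.* Choose $\lambda_k\ge\lambda_{\min}$ and $y^k\in C$ such that

$$\Delta(y^k)\le\nu\big(\|x^k-y^k\|^2+\|d^k\|^2\big). \tag{3.1}$$

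*Step 2.* Choose $\gamma_k\in[\gamma_L,\gamma_U]$ and set

$$x^{k+1}=P_C\big[x^k-\alpha_kd^k\big],\qquad \alpha_k=\gamma_k\varphi_k/\|d^k\|^2. \tag{3.2}$$

Put $\alpha_{\min}:=\gamma_L(1-\nu)/2>0$. If $d^k=0$, every step size gives $x^{k+1}=x^k$, and we take $\alpha_k=\alpha_{\min}$.

By (2.5), criterion (3.1) says exactly that

$$\varphi_k\ge\frac{1-\nu}{2}\big(\|x^k-y^k\|^2+\|d^k\|^2\big). \tag{3.3}$$

Hence $\varphi_k\ge0$, and the step sizes satisfy

$$\alpha_k\ge\alpha_{\min},\qquad \alpha_k\|d^k\|^2\le\gamma_U\varphi_k. \tag{3.4}$$

The following inequality is (2.1) with its terms regrouped.

**Proposition 3.1.** *With the notation (2.3)–(2.5),*

$$\varphi_k+\lambda_k(y^k-u)^TF(y^k)\le(x^k-u)^Td^k,\quad\forall u\in C. \tag{3.5}$$

**Proof.** Omit the index $k$, and put $a=x-y$ and $g=\lambda F(y)$. Since $y-\tilde y=d-a$,

$$\Delta(y)=(d-a)^T(2g-a-d)=2(y-\tilde y)^Tg+\|a\|^2-\|d\|^2.$$

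Thus $\varphi=\|d\|^2-(y-\tilde y)^Tg$, and so

$$(x-u)^Td-\varphi-(y-u)^Tg=(\tilde y-u)^T(d-g).$$

The right-hand side is nonnegative by (2.1) with $z=x-g$. □

**Theorem 3.2.** *Let $F$ be continuous, let $C^*\ne\emptyset$, and let (1.3) hold, as it does when $F$ is monotone or pseudomonotone. Then every sequence $\{x^k\}$ generated by the Algorithm converges to a point of $C^*$.*

**Proof.** Let $x^*\in C^*$. For $u=x^*$, the second term of (3.5) is nonnegative by (1.3). Dropping it gives $\varphi_k\le(x^k-x^*)^Td^k$. Using (2.2), this bound and (3.4) in turn, we get

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*-\alpha_kd^k\|^2\\&\le\|x^k-x^*\|^2-\alpha_k\big(2\varphi_k-\alpha_k\|d^k\|^2\big)\\&\le\|x^k-x^*\|^2-\alpha_{\min}(2-\gamma_U)\varphi_k.\end{aligned} \tag{3.6}$$

So $\|x^k-x^*\|$ is nonincreasing, $\{x^k\}$ is bounded, and $\varphi_k\to0$. By (3.3), $x^k-y^k\to0$ and $d^k\to0$. Choose a subsequence along which $x^k$, and hence $y^k$, tends to a point $x^\infty\in C$.

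Now let $u\in C$ be arbitrary. Dropping the first term of (3.5) gives

$$(y^k-u)^TF(y^k)\le\|x^k-u\|\,\|d^k\|/\lambda_k. \tag{3.7}$$

The right-hand side tends to $0$, because $\lambda_k\ge\lambda_{\min}$. Along the subsequence, continuity of $F$ yields $(x^\infty-u)^TF(x^\infty)\le0$. Thus $x^\infty\in C^*$.

By (3.6) with $x^*=x^\infty$, the sequence $\|x^k-x^\infty\|$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to x^\infty$. □

This proves [6, Theorem 3.2] in full. Nothing below is needed for that proof.

**Remark 3.1.** The quantitative estimates of [6] are retained. The first two inequalities in (3.6) hold for any positive step size and do not use (3.1). With the expression for $\varphi$ found in Proposition 3.1, they are [6, Theorem 3.1]. Inserting (3.3) into the last line of (3.6) gives [6, (3.21)], with the same constant $\gamma_L(2-\gamma_U)(1-\nu)^2/4$.

**Remark 3.2.** The case $d^k=0$, in which the step size of [6] is undefined, occurs only at a solution. Indeed, (3.5) with $u=y^k$ then gives $\varphi_k\le0$, so $\varphi_k=0$ and $y^k=x^k$ by (3.3). Now (3.5) says that $x^k\in C^*$.

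**Remark 3.3.** Theorem 3.2 remains true if $\lambda_k\ge\lambda_{\min}$ is weakened to $\lambda_k>0$ and $\sum_k\lambda_k^2=\infty$. By (3.3) and (3.6) we have $\sum_k\|d^k\|^2<\infty$, so $\|d^k\|/\lambda_k\to0$ along some subsequence. It suffices to extract the convergent subsequence in the proof from this one. The condition and the device go back to Brézis and Lions [1] for the exact method; see [8] for a recent use in an inexact method.

## 4. Relation to earlier proofs and to Solodov–Svaiter's method

*The proof of He, Yang and Yuan.* In [6], the decrease of the distance is obtained from a profit function (Theorem 3.1 there), a separate identity (Proposition 3.1 there), and the maximization and relaxation of that function in (3.14)–(3.21). A second argument then introduces the residual $e(x,\lambda)=x-P_C[x-\lambda F(x)]$. It uses the characterization of solutions as zeros of $e$, the monotonicity of $\|e(x,\lambda)\|$ in $\lambda$, and a perturbation estimate for $e(y^k,\lambda_k)$. The first two facts are quoted from other sources. Here the first argument is reduced to (3.5) and (3.6), and the second is replaced by the single line (3.7).

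*The approach through enlargements.* Apart from the last projection in (3.2), an iteration of the Algorithm is an iteration of the earlier scheme [12] for $T=F+N_C$, where $F$ is monotone and $N_C$ is the normal cone mapping. The correspondence is

$$v^k=d^k/\lambda_k,\qquad\varepsilon_k=(\tilde y^k-y^k)^T\big(v^k-F(y^k)\big),$$

for which

$$\Delta(y^k)=\|\lambda_kv^k+y^k-x^k\|^2+2\lambda_k\varepsilon_k,\qquad\varphi_k=\lambda_k\big\{(x^k-y^k)^Tv^k-\varepsilon_k\big\}.$$

A proof along this route needs this translation and an estimate like (3.6). It must also check that $v^k$ lies in the $\varepsilon_k$-enlargement of $T$ at $y^k$ and that $\varepsilon_k\to0$. It then identifies the limit by the maximal monotonicity of $T$ and the closedness of the enlargement; see [13, Proposition 2.6 and Theorem 4.3] for this argument with unit steps. The related analysis in [4, Proposition 6] also relies on maximality. These tools let the cited papers treat set-valued operators in Hilbert space, which we do not consider. For the theorem of [6], Section 3 shows that they can be omitted.

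*Borrowed ideas.* Estimate (3.6) is the classical computation for a relaxed projection onto a separating half-space [3,12]. Isolating a quantity such as $\varphi_k$, and relating the directions $d^k$ and $\lambda_kF(y^k)$, follows the practice of projection and contraction methods [5]. Inequalities of the type (3.5), with a free test point, appear in the complexity analyses [2,9]. Passing to the limit in a projection inequality is familiar from the extragradient method (see, e.g., [14]). Conditions of Minty type such as (1.3) have also been used for hybrid proximal methods [7]. None of these devices is claimed as new. The contribution is the shorter derivation, in which (3.5) replaces all the auxiliary results used for the convergence theorem of [6].

*Solodov–Svaiter's method.* The method of [11] takes $\alpha_k=1$ under the stricter criterion $\Delta(y^k)\le\nu\|x^k-y^k\|^2$, where $0\le\nu<1$. This criterion implies (3.3) and can be written as

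$$2\varphi_k\ge\|d^k\|^2+(1-\nu)\|x^k-y^k\|^2. \tag{4.1}$$

Taking $u=y^k$ in (3.5) gives $\varphi_k\le\|x^k-y^k\|\,\|d^k\|$, so (4.1) implies $\|d^k\|\le2\|x^k-y^k\|$. Substituting this back into (4.1), we obtain

$$\|d^k\|^2\le\frac{8}{5-\nu}\,\varphi_k.$$

Thus (3.4) holds with $1$ in place of $\alpha_{\min}$ and $8/(5-\nu)<2$ in place of $\gamma_U$. The proof of Theorem 3.2 uses the step sizes only through (3.4), so it also proves convergence of this method under our standing assumptions.
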